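\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REW}{\mathrm{REW}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\safe}{a^{\varnothing}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wA}{w^{\mathsf A}}
\newcommand{\wS}{w^{\mathsf S}}

\title{Optimal Competitive Ratios for Bandits with\\ Adversarial Constraints and No Slater Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
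\maketitle

\begin{abstract}
We study bandits with adversarial long-term constraints when Slater's condition fails. The violation can then still be kept of order $\sqrt T$ at all times. However, the known algorithms for general constraints secure a fraction of the optimum that is proportional to the Slater parameter $\rho$, so they promise no reward when $\rho=0$. We determine the optimal competitive ratio in this regime, against the best fixed randomized strategy that, like the learner, meets the constraints at all times.

With one constraint whose costs have arbitrary signs, the ratio is $\Theta(1)$ for stochastic rewards and $\Theta(\log T)$ for adversarial rewards. Adding budgets, for a total of $m$ constraints, multiplies both by $\Theta(\log(mT))$. One efficient algorithm attains all four bounds under bandit feedback, with $\widetilde O(\sqrt{KT})$ violation and additive error. With two signed constraints the picture changes completely: even for constant rewards, an algorithm with violation and additive error $E$ secures at most a fraction $\widetilde O(\rho+E/T)$. Finally, we show that without Slater's condition no algorithm is optimal for stochastic and adversarial constraints at once, and we find the trade-off between the two.
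\end{abstract}

\section{Introduction}

Consider a learner who plays one of $K$ actions in each of $T$ rounds. Every play yields a reward in $[0,1]$ and $m$ costs in $[-1,1]$, and only the outcome of the chosen action is revealed. The learner wants a large total reward, and must keep each cumulative cost essentially non-positive. We ask how much reward can be guaranteed when an adversary chooses the costs and no action satisfies the constraints with a margin.

The question is well studied for knapsack constraints, where actions only consume resources \cite{BKS18}. Sublinear regret is impossible, but logarithmic competitive ratios can be achieved even when the per-round budget tends to zero \cite{ISSS22,KS20}. For costs of both signs, the known ratios rest on Slater's condition: some strategy has cost at most $-\rho<0$ for every constraint \emph{in every round}. One then obtains a fraction of order $\rho$ of the optimum \cite{CCMRG22,CCK23,BCCF23,BCC24}.

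Bernasconi, Castiglioni, Celli and Fusco \cite{BCCF24} removed this condition from most of the theory. Their algorithm has $\widetilde O(\sqrt T)$ regret under stochastic constraints, and $\widetilde O(\sqrt t)$ violation at every time $t$ under adversarial ones, even if $\rho=0$. The margin survives in one place: the adversarial reward guarantee is a fraction $\rho/(1+\rho)$ of the optimum. Subsequent work on Markov decision processes and resource allocation retains such a dependence \cite{SCCMG25,CSCM26,CSM26}.

A single round can set $\rho$ to zero. For example, a bidder with a return-on-investment constraint pays a cost equal to price minus value on each auction won. If in one auction the price exceeds the value, then no bid has negative cost in that round, and the guarantee for the whole horizon is empty. Appendix~\ref{app:related} discusses other approaches, which avoid Slater's condition by restricting the benchmark or the adversary.

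\subsection{Our contribution}

We take the anytime violation bound of \cite{BCCF24} as the requirement on the learner, and impose the same requirement on the benchmark. The benchmark may build up credit for half of the horizon and spend it in the other half, but it may not borrow from the future. Table~\ref{tab:results} gives the optimal competitive ratios. We call a constraint \emph{signed} if its costs are arbitrary, and a \emph{budget} if actions can only consume the resource.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Adversarial constraints & Stochastic rewards & Adversarial rewards\\
\midrule
one signed & $\Theta(1)$ & $\Theta(\log T)$\\
one signed and $m-1\ge1$ budgets & $\Theta(\log(mT))$ & $\Theta(\log T\cdot\log(mT))$\\
two or more signed & $\widetilde\Theta(T/E)$ & $\widetilde\Theta(T/E)$\\
\bottomrule
\end{tabular}
\caption{Optimal competitive ratios without Slater's condition (Theorems~\ref{th:main}, \ref{th:lowerone} and~\ref{th:lowertwo}). Here $E$ bounds the violation and the additive error, so the ratio $T/E$ holds trivially. In the first two rows, the upper bounds have $E=\widetilde O(\sqrt{KT})$ and the lower bounds allow $E=T^{1-\gamma}$ for any fixed $\gamma\in(0,1)$.}
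\label{tab:results}
\end{table}

To our knowledge, no ratio independent of $\rho$ was known for a signed constraint against this benchmark. The second row contains bidding under a budget and a return-on-investment constraint. All four upper bounds come from one algorithm, which is not told how the rewards are generated or which action is safe. It starts with only $\widetilde O(\sqrt{KT})$ credit and earns the rest.

In \cite{BCCF24}, the way rewards are generated plays no role, and the number of constraints enters through a logarithm. The table shows that both features are lost together with the margin. In particular, a second signed constraint lets the benchmark compound its credit by trading one resource for the other, and no learner can keep up. For two signed constraints, this makes the fraction $\rho/(1+\rho)$ optimal up to a factor $O(\log^3T)$ for every $\rho\ge E/T$.

We also show that best-of-both-worlds guarantees need a margin (Theorem~\ref{th:bobw}). Any algorithm with regret $T^{1-\gamma}$ under a stochastic constraint has a polynomial ratio under an adversarial one, although a logarithmic ratio is achievable. Giving up an $\epsilon$ fraction of the stochastic optimum restores a ratio $O(\log T/\epsilon)$, and this is tight unless $\epsilon$ is polynomially small.

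\section{Model and Preliminaries}\label{sec:model}

We write $[n]=\{1,\dots,n\}$, and $\Delta_K$ for the distributions on $[K]$. Logarithms are natural unless a base is shown. We assume $K\ge2$ and $T\ge3$.

In round $t$ the learner picks $a_t\in[K]$, and then sees $f_t(a_t)\in[0,1]$ and $g^{(i)}_t(a_t)\in[-1,1]$ for each $i\in[m]$. Let
\[
\REW=\sum_{t\le T}f_t(a_t),\qquad V_t^{(i)}=\sum_{\tau\le t}g^{(i)}_\tau(a_\tau),\qquad V_t=\max_{i\in[m]}V^{(i)}_t .
\]
The costs are an arbitrary sequence fixed in advance. The rewards are either \emph{adversarial}, that is, also fixed in advance, or \emph{stochastic}, that is, i.i.d.\ vectors with unknown mean $\bar f$.

The Slater parameter is $\rho=-\min_a\max_{t,i}g_t^{(i)}(a)$. As in \cite{BCCF24}, we assume only that $\rho\ge0$. In other words, there is a \emph{safe action} $\safe$ whose costs are never positive.

\paragraph{Signed constraints and budgets.}
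Constraint $i$ is a \emph{budget} if
\[
g_t^{(i)}(a)=c_t^{(i)}(a)-r_t^{(i)},\qquad c_t^{(i)}(a)\in[0,1],\qquad c_t^{(i)}(\safe)=0,
\]
where the \emph{deposit} $r_t^{(i)}\in[0,1]$ is announced at the start of round $t$. A known per-round budget is the case of constant deposits. A constraint on which we assume nothing beyond $g_t^{(i)}(\safe)\le0$ is \emph{signed}.

\paragraph{Anytime benchmark.}
For a slack $s\ge0$, define
\[
\cX(s)=\Big\{x\in\Delta_K:\ \sum_{\tau\le t}\ip{x}{g^{(i)}_\tau}\le s\ \ \forall t\in[T],\,i\in[m]\Big\},
\qquad
\OPT(s)=\max_{x\in\cX(s)}\sum_{t\le T}\ip{x}{f_t},
\]
and let $\OPT=\OPT(0)$. Our lower bounds use $\OPT$. Our upper bounds grant the benchmark the same slack as the learner.

This benchmark dominates both targets of \cite{BCCF24}. Mixing any strategy with $\safe$ in proportions $\rho:1$ makes it feasible in every round, so $\OPT$ is at least $\rho/(1+\rho)$ times the unconstrained optimum. If the costs are i.i.d., let $\OPT_{\mathsf S}$ be the best total reward of a strategy that is feasible in expectation. By Hoeffding's inequality, $\OPT(s)\ge\OPT_{\mathsf S}$ with probability at least $1-\delta$ once $s\ge\sqrt{2T\log(mKT/\delta)}$.

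It would not be enough to require feasibility of the benchmark at time $T$ only. Let $\safe$ have zero reward and cost. Let a second action have reward $1$ and cost $1$ in the first half of the horizon, and reward $0$ and cost $-1$ in the second half. This action earns $T/2$, while a learner with $\max_tV_t\le E$ earns at most $E$.

\subsection{Competitive guarantees}

\begin{definition}\label{def:comp}
Let $E\ge1$. An algorithm is \emph{$(\alpha,E)$-competitive} on a class of instances if, on each of them, with probability at least $2/3$,
\[
\max_{t\le T}V_t\le E\qquad\text{and}\qquad \REW\ge\alpha\cdot\OPT-E .
\]
Its competitive ratio is $1/\alpha$.
\end{definition}

Our algorithm succeeds with any prescribed probability $1-\delta$. It uses one standard result, for the algorithm Exp3.P of \cite{ACFS02}.

\begin{fact}[{\cite[Theorem 3.2]{BC12}}]\label{fact:exp3}
Let Exp3.P be tuned for horizon $T$ and confidence $\delta'$. Against gains in $[0,1]^K$ that may depend on its past actions, its regret with respect to the best action is at most $5.15\sqrt{KT\log(K/\delta')}$ with probability at least $1-\delta'$.
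\end{fact}

\section{Our Approach}\label{sec:approach}

In Sections~\ref{sec:approach}--\ref{sec:together}, constraint $1$ is signed and constraints $2,\dots,m$ are budgets. Given $\delta\in(0,1)$, set
\begin{equation}\label{eq:params}
\begin{gathered}
\kappa=\begin{cases}0&\text{if }m=1,\\ 2\log_2(8mT^2)&\text{if }m\ge2,\end{cases}
\qquad \Lambda=4+8\kappa,\qquad J=\lfloor\log_2T\rfloor+1,\\
R=6\sqrt{KT\log(2KT^2/\delta)},\qquad B=4\Lambda R,\qquad B_k=2^kB .
\end{gathered}
\end{equation}
We assume $B\le T$, since otherwise Theorem~\ref{th:main} holds for every algorithm. Let $\cR$ denote Exp3.P with horizon $T$ and confidence $\delta/(2T^2)$.

We treat the signed constraint as money, and call $S_t=B-V_t^{(1)}$ the learner's \emph{balance}. Algorithm~\ref{alg:main} runs in phases $P_0,P_1,\dots$. Phase $k$ starts with a balance of about $B_k$ and ends when the balance reaches $2B_k$. During phase $k$, a fresh copy of $\cR$ maximizes
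\begin{equation}\label{eq:utility}
u_t(a)=w_tf_t(a)-\frac1{B_k}\Big(g_t^{(1)}(a)+\sum_{i=2}^m\mu_t^{(i)}c_t^{(i)}(a)\Big).
\end{equation}
This utility has two ingredients.
\begin{enumerate}
\item[\textbf{i)}] The \emph{prices} $\mu_t^{(i)}$ express the budgets in money. Each budget is released in \emph{tranches} of sizes $B_0,B_1,\dots$ as its deposits accumulate. The price of a tranche grows exponentially with its use, as in online packing \cite{AAP93,BN09}.
\item[\textbf{ii)}] The \emph{weight} $w_t$ is the fraction of $B_k$ that the learner is willing to pay for one unit of reward.
\end{enumerate}

\begin{algorithm}[t]
\caption{}\label{alg:main}
\begin{algorithmic}[1]
\Require the parameters \eqref{eq:params} and a rule for the weights $w_t$
\State $k\gets0$; start $\cR$; set $\phi^{(i)}_j\gets1/(mT)$ for $2\le i\le m$ and $0\le j<J$
\For{$t=1,\dots,T$}
\For{each budget $i$}
\State $j(i)\gets$ the largest $j$ with $B_j\le B+\sum_{\tau\le t}r^{(i)}_\tau$ \Comment{active tranche}
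\State $\mu_t^{(i)}\gets\kappa\,\phi^{(i)}_{j(i)}/B_{j(i)}$
\EndFor
\State Obtain $w_t$, play the action $a_t$ drawn by $\cR$, and observe its reward and costs
\State Give $\cR$ the gain $\frac12+\frac B\Lambda u_t(a_t)$, clipped to $[0,1]$
\State $\phi^{(i)}_{j(i)}\gets\phi^{(i)}_{j(i)}+\mu_t^{(i)}c_t^{(i)}(a_t)$ for each budget $i$
\If{$S_t\ge2B_k$} $k\gets k+1$ and restart $\cR$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Phase $k$, or tranche $k$ of a budget, can be reached only if $2^kB\le B+T$. Hence there are at most $J$ phases, and at most $J$ tranches per budget. Section~\ref{sec:credit} analyzes the algorithm for general weights, and Section~\ref{sec:weights} constructs the weights.

\section{Learning on earned credit}\label{sec:credit}

The benchmark may have saved an amount that the learner cannot observe, and that is far larger than $B$. The next theorem shows that this advantage is worth only a factor $O(\Lambda)$.

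\begin{definition}
A rule for the weights is \emph{admissible} if $w_t$ depends only on the observations before round $t$ and, on every run,
\[
0\le w_t\le\frac1B\quad\text{for all }t,\qquad \sum_{t\in P_k}w_tf_t(a_t)\le\frac12\quad\text{for all }k .
\]
\end{definition}

\begin{theorem}\label{th:credit}
Run Algorithm~\ref{alg:main} with admissible weights. With probability at least $1-\delta/2$, we have $V_t\le B$ for all $t$, and
\[
\sum_{t\in P_k}w_t\ip{x}{f_t}\le\Lambda\qquad\text{for every phase $k$ and every }x\in\cX(B).
\]
\end{theorem}

The proof applies the regret bound of $\cR$ twice. Comparison with $\safe$ shows that the learner never loses more than $\frac34B_k$ in phase $k$. Comparison with $x$ shows that $x$ cannot earn much more money than the learner does. We add the second comparison over all phases so far, with coefficients $B_k$. The signed costs of $x$ then collapse into a single prefix sum, which is exactly the quantity that membership in $\cX(B)$ controls.

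\section{How to weigh the rewards}\label{sec:weights}

Theorem~\ref{th:credit} leaves a problem with no costs in it. We need admissible weights that are large whenever the learner is collecting little reward. We give one rule for each kind of rewards, and each rule uses half of the allowance $\frac12$.

\subsection{Adversarial rewards}

Let $F_{t-1}$ be the reward collected in the current phase before round $t$, and put
\[
\wA_t=\frac1{4\log T\,(B+F_{t-1})} .
\]
This rule spends the same amount on each doubling of the reward within a phase.

\begin{lemma}\label{lem:adv}
On every run, $\wA_t\le1/(4B)$ for all $t$, and $\sum_{t\in P_k}\wA_tf_t(a_t)\le1/4$ for all $k$. If a strategy $x$ satisfies $\sum_{t\in P_k}\wA_t\ip{x}{f_t}\le\Lambda$ for all $k$, then
\[
\REW\ge\frac1{4\Lambda\log T}\sum_{t\le T}\ip{x}{f_t}-JB .
\]
\end{lemma}

\subsection{Stochastic rewards}

With stochastic rewards, the benchmark earns some amount $v$ per round in expectation. Theorem~\ref{th:credit} then says that the total weight of a phase is $O(\Lambda/v)$. The learner sees this total. If $U$ is roughly its largest value so far, then $1/U$ is an optimistic estimate of $v/\Lambda$, up to a constant.

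It is therefore natural to aim at a reward rate of order $1/U$, and to let the weight follow the accumulated shortfall, as with a virtual queue \cite{Neely10}. Doing so uses a constant share of the allowance for each value of $U$. Since $U$ can double $\Theta(\log T)$ times in one phase, the logarithm would return.

Algorithm~\ref{alg:weights} avoids this by trusting each estimate in proportion to its age. An estimate that lasts $N$ rounds uses only $O(N/T)$ of the allowance, and these shares add up to a constant. The resulting loss in reward is also a constant factor, because the discarded estimates prescribed geometrically larger rates than the final one.

\begin{algorithm}[t]
\caption{}\label{alg:weights}
\begin{algorithmic}[1]
\State $U\gets1$; $h\gets0$
\For{$t=1,\dots,T$}
\If{round $t$ starts a phase} $D\gets0$; $W\gets0$
\EndIf
\State Output $\wS_t\gets D/B^2$, and then observe $f_t(a_t)$
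\State $h\gets h+1$; \ $z_t\gets h/(16TU)$ \Comment{target reward}
\State $D\gets\max\{0,\,D+z_t-f_t(a_t)\}$; \ $W\gets W+\wS_t$
\If{$W>U$} $U\gets2U$; $h\gets0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stoch}
On every run, $\wS_t\le1/(\sqrt2B)$ for all $t$, and $\sum_{t\in P_k}\wS_tf_t(a_t)\le1/4$ for all $k$. Moreover, with $W^\star=\max_k\sum_{t\in P_k}\wS_t$,
\[
\REW\ge\frac{T}{64\max\{1,2W^\star\}}-JB .
\]
\end{lemma}

\section{Putting the pieces together}\label{sec:together}

Both lemmas hold for every sequence of actions and rewards. Since $\frac14+\frac1{\sqrt2}<1$, the sum of the two weights is admissible. A single algorithm therefore inherits both guarantees.

\begin{theorem}\label{th:main}
Suppose that there are one signed constraint and $m-1\ge0$ budgets. Run Algorithm~\ref{alg:main} with $w_t=\wA_t+\wS_t$. With probability at least $1-\delta$, we have $V_t\le B$ for all $t$, and
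\[
\REW\ \ge\
\begin{cases}
\dfrac{\OPT(B)}{4\Lambda\log T}-JB&\text{if the rewards are adversarial,}\\[3mm]
\dfrac{\OPT(B)}{160\Lambda}-(J+1)B&\text{if the rewards are stochastic.}
\end{cases}
\]
Here $\Lambda=4$ if $m=1$ and $\Lambda=O(\log(mT))$ otherwise, $J=O(\log T)$, and $B=O\big(\Lambda\sqrt{KT\log(KT/\delta)}\big)$.
\end{theorem}

No quantity in the theorem depends on $\rho$. Each round takes $O(K+m)$ arithmetic operations. We have not optimized the constants.

\section{Lower bounds}\label{sec:lower}

The lower bounds in this section hold even if the learner sees all the rewards and costs of a round before acting in it.

\subsection{One signed constraint}

\begin{theorem}\label{th:lowerone}
Fix $\gamma\in(0,1)$. Let $T$ be large and $\log_2m\le T^{\gamma/10}$. Put $L=1$ if $m=1$, and $L=\log(mT)$ otherwise. There is $K=O(\log(mT))$ such that every $(\alpha,T^{1-\gamma})$-competitive algorithm for $K$ actions, one signed constraint and $m-1$ budgets has
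\[
\alpha=O\Big(\frac1{L\log T}\Big)\ \text{for adversarial rewards},\qquad
\alpha=O\Big(\frac1L\Big)\ \text{for rewards constant over time}.
\]
The implied constants depend only on $\gamma$.
\end{theorem}

The learner loses a factor $L$ while turning budgets into money, and a factor $\log T$ while turning money into reward. Each step adapts a known construction, from one-way trading \cite{EFKT01} or from load balancing \cite{ANR95,KS20}. The signed constraint carries the outcome of the first step into the second, so the losses multiply.

\begin{remark}
The constant ratio in Table~\ref{tab:results} cannot be $1$. Let $\safe$ have zero reward and cost, and add two actions with constant rewards $1$ and $3/4$. In the first half of an even horizon their costs are $0$ and $-1$. In the second half, either both cost $0$ or both cost $1$. Then $\OPT=T$ in the first case and $\OPT\ge3T/4$ in the second.

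Run the algorithm on both instances with the same random bits. With positive probability both runs satisfy Definition~\ref{def:comp}. If the second action is played $b$ times in the first half, we get
\[
T-b/4\ge\alpha T-E\qquad\text{and}\qquad T/2+3b/4+E\ge3\alpha T/4-E .
\]
Eliminating $b$ gives $\alpha\le14/15+O(E/T)$.
\end{remark}

\subsection{Two signed constraints}

\begin{theorem}\label{th:lowertwo}
Let $\rho\in[0,1/2]$ and $E\ge1$. There is $K=O(\log^2T)$ for which the following holds. Consider the instances with $K$ actions, two signed constraints and Slater parameter at least $\rho$, in which one known action always has reward $1$ and all others have reward $0$. Every algorithm that is $(\alpha,E)$-competitive on these instances has
\[
\alpha=O\big((\rho+E/T)\log^3T\big).
\]
\end{theorem}

The proof shows that, for $\rho=0$, a learner with violation $\widetilde O(\sqrt T)$ can be held to an expected reward of $\widetilde O(\sqrt T)$, while a fixed strategy earns $T/2$ and never violates either constraint.

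The instance offers exchanges between the two resources. The logarithm of the exchange rate performs a random walk with $d^2$ steps of order $1/d$, where $d=\Theta(\log T)$. A strategy chosen in hindsight always holds the resource that is about to appreciate, so its wealth grows by a factor $e^{\Omega(d)}$. The expected wealth of the learner grows only by a constant factor.

\subsection{The price of best-of-both-worlds guarantees}

We return to the goal of \cite{BCCF24}: one algorithm for both stochastic and adversarial constraints, with adversarial rewards. Call an algorithm \emph{$(1-\epsilon,E)$-consistent} if, whenever the costs are i.i.d., it satisfies Definition~\ref{def:comp} with $(1-\epsilon)\OPT_{\mathsf S}$ in place of $\alpha\cdot\OPT$.

\begin{theorem}\label{th:bobw}
Consider one signed constraint and adversarial rewards, and let $\epsilon\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\safe$ is known, some algorithm is both $(1-\epsilon,E)$-consistent and $\big(\frac{\epsilon}{16\log T},E\big)$-competitive, with $E=\widetilde O(\sqrt{KT})$.
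\item[(b)] Fix $\gamma\in(0,1)$ and let $E=T^{1-\gamma}$. For some $K=O(\log T)$, every algorithm that is both $(1-\epsilon,E)$-consistent and $(\alpha,E)$-competitive has
\[
\alpha=O\Big(\frac{\epsilon}{\log T}+T^{-\gamma/4}\Big),
\]
where the implied constant depends only on $\gamma$.
\end{enumerate}
\end{theorem}

Taking $\epsilon=0$ shows that a sharper analysis of an existing best-of-both-worlds algorithm could not have given Theorem~\ref{th:main}. Low regret under stochastic constraints forces the learner to spend its credit on small rewards, and it then has none left when large rewards arrive.

\appendix

\section{Further Related Works}\label{app:related}

\paragraph{Adversarial knapsacks.}
Immorlica et al.\ \cite{ISSS22} obtain a ratio $O(m\log T)$ and a lower bound $\Omega(\log T)$. Kesselheim and Singla \cite{KS20} improve the upper bound to $O(\log m\log T)$. In both papers the benchmark is a fixed distribution that may not overdraw the budget, and $\OPT$ carries this requirement over to signed costs. Sarkar, Mukhopadhyay and Sinha \cite{SMS25} obtain $O(\sqrt T)$ regret for non-negative costs by exceeding the budget by a logarithmic factor. From these works we take the idea of giving a regret minimizer a Lagrangian with exponential prices. The weights $\wA_t$ play the role of the geometric guesses of the optimum in \cite{ISSS22}. In all three papers the learner and the benchmark receive the same known budget, whereas our learner has to earn its credit.

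\paragraph{Signed costs.}
Mannor, Tsitsiklis and Yu \cite{MTY09} show that sublinear regret is impossible against strategies that are feasible on average. Replenishable knapsacks are studied in \cite{KK22} for stochastic inputs, and in \cite{BCCF23,CSM26} for adversarial ones. The fractions guaranteed there vanish with the per-round budget and the replenishment rate. Accumulating a surplus in order to spend it later is the idea behind the bilateral trade algorithm of \cite{BCCFtrade}, whose analysis uses the structure of that problem.

\paragraph{Restricted benchmarks and adversaries.}
Sublinear regret without Slater's condition is possible against strategies that are feasible in every round \cite{SV24,YLL26}, or on every window of length $o(T)$ \cite{LDPSM19}. Such strategies cannot carry a linear amount of credit across the horizon. Stradi et al.\ \cite{SKCMG26} give bounds that degrade with the distance of the costs from a stationary sequence. For knapsack constraints, Fikioris and Tardos \cite{FT23} give ratios that depend separately on how stationary the rewards and the costs are.

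\section{Proofs omitted from Section~\ref{sec:credit}}

\begin{proof}[Proof of Theorem~\ref{th:credit}]
\emph{The regret event.}
The clipped gains of all actions in round $t$ are determined before $a_t$ is drawn. Fix $k$ and $n\le T$, and condition on the history up to the start of phase $k$. Apply Fact~\ref{fact:exp3} to the gains that equal the clipped gains in the first $\min\{n,|P_k|\}$ rounds of the phase, and are zero afterwards. A union bound over at most $T^2$ pairs $(k,n)$ shows that, with probability at least $1-\delta/2$, the regret of $\cR$ is at most $R$ on every prefix of every phase. We work on this event.

\emph{The balance and the prices.}
Let $\Phi_t$ be the sum of all the variables $\phi^{(i)}_j$ after round $t$. Since $J\le T$, we have
\[
\Phi_0\le1,\qquad \Phi_t-\Phi_{t-1}=\sum_{i\ge2}\mu_t^{(i)}c_t^{(i)}(a_t)\ge0,\qquad \sum_{i\ge2}\mu_t^{(i)}\le\frac{\kappa\Phi_{t-1}}B .
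\]
We prove by induction on $t$ that, if $t$ lies in a phase $k$ with first round $s$, then no clipping occurs in round $t$ and $\Phi_t-\Phi_{s-1}\le2B_k$. Summing over phases, this statement up to round $t$ implies
\begin{equation}\label{eq:phi}
\Phi_t\le1+\sum_{l\le k}2B_l=1+4B_k-2B\le4B_k .
\end{equation}

Let $t\in P_k$. The inductive hypothesis gives $\Phi_{t-1}\le4B_k$. Hence, for every action $a$,
\[
|u_t(a)|\le\frac1B+\frac1{B_k}\Big(1+\frac{4\kappa B_k}B\Big)\le\frac{2+4\kappa}B=\frac\Lambda{2B},
\]
so no clipping occurs. The regret on $[s,t]$ for the utilities $u_\tau$ is thus at most $\Lambda R/B=1/4$. By \eqref{eq:utility} and admissibility, every $x\in\Delta_K$ satisfies
\begin{equation}\label{eq:key}
\sum_{\tau=s}^t\ip{x}{u_\tau}\le\sum_{\tau=s}^tu_\tau(a_\tau)+\frac14
\le\frac34+\frac{S_t-S_{s-1}}{B_k}-\frac{\Phi_t-\Phi_{s-1}}{B_k}.
\end{equation}

The balance moves by at most $1$ per round. The rule for ending phases therefore gives $S_{s-1}\ge B_k$ and $S_t\le2B_k+1$. So $S_t-S_{s-1}\le\frac54B_k$, and
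\begin{equation}\label{eq:two}
\sum_{\tau=s}^t\ip{x}{u_\tau}\le2-\frac{\Phi_t-\Phi_{s-1}}{B_k}\le2 .
\end{equation}
Now take $x$ to be the point mass on $\safe$, for which $u_\tau(\safe)\ge0$. Then \eqref{eq:two} gives $\Phi_t-\Phi_{s-1}\le2B_k$, which completes the induction. Also \eqref{eq:key} gives $S_t\ge S_{s-1}-\frac34B_k>0$, that is, $V_t^{(1)}<B$.

\emph{The budgets.}
Suppose $m\ge2$. Since $B_k\le B+T\le2T$, inequality \eqref{eq:phi} gives $\Phi_T\le8T$. Let $C$ be the learner's total consumption of budget $i$ while tranche $j$ is active. Consuming an amount $c$ multiplies $\phi_j^{(i)}$ by $1+\kappa c/B_j$. This factor is at least $2^{\kappa c/B_j}$, because $0\le\kappa c/B_j\le1$. Therefore
\[
\frac{2^{\kappa C/B_j}}{mT}\le8T,\qquad\text{that is,}\qquad C\le\frac{B_j}2 .
\]
If tranche $j$ is active in round $t$, the consumption of budget $i$ up to that round is at most
\[
\sum_{l\le j}\frac{B_l}2\le B_j\le B+\sum_{\tau\le t}r_\tau^{(i)} .
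\]
Hence $V_t^{(i)}\le B$.

\emph{The benchmark.}
Let $x\in\cX(B)$, and let $t$ be the last round of $P_k$. Apply \eqref{eq:two} to the whole of each phase $l\le k$, multiply by $B_l$, and add:
\begin{equation}\label{eq:sum}
\sum_{l\le k}B_l\sum_{\tau\in P_l}w_\tau\ip{x}{f_\tau}
\le(4B_k-2B)+\sum_{\tau\le t}\ip{x}{g^{(1)}_\tau}+\sum_{\tau\le t}\sum_{i\ge2}\mu_\tau^{(i)}\ip{x}{c^{(i)}_\tau}.
\end{equation}
The middle term on the right is at most $B$.

We split the last term by tranche. Let $t'\le t$ be the last round up to $t$ in which tranche $j$ of budget $i$ is active. Then
\[
\sum_{\tau\le t'}\ip{x}{c^{(i)}_\tau}\le B+\sum_{\tau\le t'}r^{(i)}_\tau<2B_j .
\]
Up to round $t$, the price of this tranche is at most $\kappa\phi_j^{(i)}/B_j$, with $\phi^{(i)}_j$ evaluated after round $t$. So the tranche contributes at most $2\kappa\phi_j^{(i)}$, and the last term of \eqref{eq:sum} is at most $2\kappa\Phi_t\le8\kappa B_k$.

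The right side of \eqref{eq:sum} is thus at most $\Lambda B_k$. All terms on the left are non-negative. Keeping only $l=k$ proves the theorem.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:weights}}

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
The bound on $\wA_t$ follows from $\log T\ge1$. For $f\in[0,1]$ and $F\ge0$,
\[
\frac f{B+F}\le\frac f{B-1+F+f}\le\log\frac{B-1+F+f}{B-1+F}.
\]
Summing over a phase, the logarithms telescope:
\[
\sum_{t\in P_k}\wA_tf_t(a_t)\le\frac{\log\big(1+T/(B-1)\big)}{4\log T}\le\frac14 .
\]

Let $\REW_k$ be the reward collected in $P_k$. Throughout $P_k$ we have $\wA_t\ge1/\big(4\log T\,(B+\REW_k)\big)$. The hypothesis on $x$ then gives
\[
\sum_{t\in P_k}\ip{x}{f_t}\le4\Lambda\log T\,(B+\REW_k).
\]
Adding this over the at most $J$ phases concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stoch}]
For each power of two $q$, let $N_q$ be the number of rounds of the whole run that start with $U=q$. These rounds are consecutive, and $\sum_qN_q=T$. In the $h$-th of them, $z_t=h/(16Tq)$.

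Fix a phase with first round $s$. We show by induction that $D\le B/\sqrt2$ and $W\le U$ whenever a weight is output. This holds in round $s$, where $D=W=0$. Suppose that it holds in rounds $s,\dots,t$.

In each of these rounds $\wS_\tau\le1/(\sqrt2B)\le1\le U$. So $W\le2U$ after $\wS_\tau$ is added, and the last line of Algorithm~\ref{alg:weights} restores $W\le U$. In particular, the weights of the rounds of $[s,t]$ that start with $U=q$ add up to at most $2q$. It follows that
\[
\sum_{\tau=s}^t\wS_\tau z_\tau\le\sum_q2q\cdot\frac{N_q}{16Tq}=\frac18 .
\]

Let $D_\tau$ be the value of $D$ after round $\tau$, with $D_{s-1}=0$. Since $|z_\tau-f_\tau(a_\tau)|\le1$,
\[
D_\tau^2\le D_{\tau-1}^2+2D_{\tau-1}\big(z_\tau-f_\tau(a_\tau)\big)+1 .
\]
Sum over $\tau\in[s,t]$ and divide by $2B^2$. Using $\wS_\tau=D_{\tau-1}/B^2$ and $B^2\ge4T$, we get
\[
\frac{D_t^2}{2B^2}+\sum_{\tau=s}^t\wS_\tau f_\tau(a_\tau)\le\frac18+\frac T{2B^2}\le\frac14 .
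\]
Thus $D_t\le B/\sqrt2$. This completes the induction and proves the first two claims.

The update of $D$ also gives $\sum_{\tau=s}^t(z_\tau-f_\tau(a_\tau))\le D_t\le B$. Adding over the phases, $\REW\ge\sum_{t\le T}z_t-JB$.

Let $U^\star$ be the final value of $U$. The variable $U$ is doubled only when $W>U$, so $U^\star\le\max\{1,2W^\star\}$. By the Cauchy--Schwarz inequality, with $q$ ranging over the powers of two up to $U^\star$,
\[
\sum_{t\le T}z_t\ge\sum_q\frac{N_q^2}{32Tq}\ge\frac1{32T}\cdot\frac{\big(\sum_qN_q\big)^2}{\sum_qq}\ge\frac T{64U^\star}.\qedhere
\]
\end{proof}

\section{Proofs omitted from Section~\ref{sec:together}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemmas~\ref{lem:adv} and~\ref{lem:stoch}, the weights are admissible. Assume the event of Theorem~\ref{th:credit}, which gives the violation bound. Let $x\in\cX(B)$ attain $\OPT(B)$. Both weights are non-negative, so the inequality of Theorem~\ref{th:credit} holds for $\wA$ and for $\wS$ separately. Lemma~\ref{lem:adv} now gives the bound for adversarial rewards.

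Suppose that the rewards are stochastic. The weight $\wS_t\le1/B$ is determined before $f_t$ is drawn. We apply the Azuma--Hoeffding inequality, with a union bound over at most $2KT^2$ events, and use $B\ge\sqrt{2T\log(4KT^2/\delta)}$. With probability at least $1-\delta/2$, every action $a$ and every interval $I\subseteq[T]$ satisfy
\[
\sum_{t\in I}\wS_t\big(\bar f(a)-f_t(a)\big)\le1
\qquad\text{and}\qquad
\sum_{t\le T}\big(f_t(a)-\bar f(a)\big)\le B .
\]
By linearity, the same inequalities hold for $x$.

Put $v=\ip{x}{\bar f}\le1$. The second inequality gives $vT\ge\OPT(B)-B$. The first, applied to each phase, gives $vW^\star\le\Lambda+1$. Since $\Lambda\ge4$,
\[
v\max\{1,2W^\star\}\le2(\Lambda+1)\le\tfrac52\Lambda .
\]
By Lemma~\ref{lem:stoch},
\[
\REW\ge\frac{vT}{160\Lambda}-JB\ge\frac{\OPT(B)}{160\Lambda}-(J+1)B.\qedhere
\]
\end{proof}

\section{Proofs omitted from Section~\ref{sec:lower}}

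In the constructions below, all rewards, signed costs, consumptions and deposits are zero unless specified. The instances are drawn at random before the interaction starts.

We modify the given algorithm so that it plays $\safe$ forever once $V_t>E$. This does not affect the event in Definition~\ref{def:comp}, and it ensures that
\begin{equation}\label{eq:cap}
V_t\le E+1\le2E\qquad\text{for all $t$, on every run.}
\end{equation}

\subsection{One signed constraint}

Throughout this subsection $T$ is large, $E=T^{1-\gamma}$, and
\[
\ell=\lfloor T^{1-\gamma/4}\rfloor,\qquad n=\Big\lfloor\frac\gamma4\log_2T\Big\rfloor,\qquad y=2^{-n}\ell\ge\tfrac12T^{1-\gamma/2}.
\]
A \emph{stage} is a block of $\ell$ rounds.

We use two observations. First, suppose that a random instance satisfies $\OPT\ge Y\ge y$, for some random variable $Y$. On the event of Definition~\ref{def:comp} we have $\REW/Y\ge\alpha-E/y$. Hence
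\begin{equation}\label{eq:avg}
\alpha\le\tfrac32\,\Ex[\REW/Y]+2T^{-\gamma/2}.
\end{equation}
Second, if $N$ is uniform on $[n]$ and $\nu_1,\dots,\nu_n\ge0$ do not depend on $N$, then
\begin{equation}\label{eq:stop}
\Ex_N\Big[\sum_{j\le N}2^{j-N}\nu_j\Big]=\frac1n\sum_{j\le n}\nu_j\sum_{l=j}^n2^{j-l}\le\frac2n\sum_{j\le n}\nu_j .
\end{equation}

A \emph{funding game} is a random cost sequence for the first $T_1$ rounds, together with a random strategy $x^\circ$ and a random amount $M\in(0,\ell]$. The strategy puts mass $1/2$ on $\safe$, is feasible on every prefix, and has total cost $-M$ for constraint $1$. Let $Z=2E-V^{(1)}_{T_1}\ge0$. By \eqref{eq:cap}, $Z$ bounds what the learner can spend afterwards.

\begin{lemma}\label{lem:fund}
Under the assumptions of Theorem~\ref{th:lowerone}, there is a funding game with $O(\log(mT))$ actions and $T_1\le2T^{1-3\gamma/20}$ in which every algorithm satisfying \eqref{eq:cap} has $\Ex[Z/M]=O(1/L)$.
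\end{lemma}

\begin{proof}
If $m=1$, use one stage in which one action has cost $-1$, and let $x^\circ$ put mass $1/2$ on that action. Then $M=\ell/2$ and $Z\le\ell+2E\le3M$.

If $m\ge2$, let $d=\lfloor\log_2(m-1)\rfloor$, so that $\max\{n,d\}=\Theta(L)$ and $\max\{n,d\}\le T^{\gamma/10}$. In both cases below, $T_1=(\max\{n,d\}+1)\ell$.

\emph{Case $d<n$.}
An initial stage deposits a total of $\ell/2$ in one budget. Stages $1,\dots,n$ follow. Draw $N$ uniformly from $[n]$. In each stage $j\le N$, action $j$ consumes one unit of the budget and has cost $-2^{j-n}$ for constraint $1$. Let $x^\circ$ put mass $1/2$ on action $N$. It is feasible, with $M=2^{N-n}\ell/2\ge y$.

Fix the random bits of the algorithm. Let $\nu_j$ count the plays of action $j$ in stage $j$ when $N=n$. For any other value of $N$, the run is the same until the end of stage $N$. By \eqref{eq:cap}, $\sum_j\nu_j\le\ell/2+2E\le\ell$. So \eqref{eq:stop} gives
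\[
\Ex[Z/M]\le\frac{2E}y+\frac2\ell\,\Ex\Big[\sum_{j\le N}2^{j-N}\nu_j\Big]\le\frac{2E}y+\frac4n\le\frac5n .
\]

\emph{Case $d\ge n$.}
Label $2^d$ budgets by the strings in $\{0,1\}^d$. An initial stage deposits a total of $\ell/(2d)$ in each of them. Draw $\sigma\in\{0,1\}^d$ uniformly. There is an action $(j,b)$ for each $j\in[d]$ and $b\in\{0,1\}$. In stage $j$, this action has cost $-1$ for constraint $1$, and it consumes one unit of every budget whose label starts with $\sigma_1\cdots\sigma_{j-1}b$.

Let $x^\circ$ put mass $1/(2d)$ on each action $(j,1-\sigma_j)$. These actions use disjoint sets of budgets. So $x^\circ$ is feasible, with $M=\ell/2$.

Let $\nu_{j,b}$ count the plays of $(j,b)$ in stage $j$. The pair $(\nu_{j,0},\nu_{j,1})$ is independent of $\sigma_j$. Applying \eqref{eq:cap} to the budget labelled $\sigma$,
\[
\frac12\,\Ex\Big[\sum_{j,b}\nu_{j,b}\Big]=\Ex\Big[\sum_j\nu_{j,\sigma_j}\Big]\le\frac\ell{2d}+2E .
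\]
Since $Z=2E+\sum_{j,b}\nu_{j,b}$, we obtain $\Ex[Z/M]\le2/d+12E/\ell\le3/d$.
\end{proof}

\begin{lemma}\label{lem:spend}
A funding game with $T_1+n\ell\le T$ can be continued, using $n$ further actions and adversarial rewards, so that $\OPT\ge Y\ge y$ for some random variable $Y$ and the following holds. Conditionally on the first $T_1$ rounds and on the random bits of the algorithm, the reward $\REW'$ collected after round $T_1$ satisfies $\Ex[\REW'/Y]\le4Z/(nM)$.
\end{lemma}

\begin{proof}
Draw a fresh $N$ uniformly from $[n]$, and append $N$ stages. In the $j$-th of them, the $j$-th new action has reward $2^{j-n}$ and cost $M/\ell\le1$ for constraint $1$. Move the mass that $x^\circ$ puts on $\safe$ to the $N$-th new action. The resulting strategy spends $M/2$ after round $T_1$, so it lies in $\cX(0)$. It earns at least $Y=2^{N-n}\ell/2\ge y$.

Let $\nu_j$ count the plays of the $j$-th new action in its stage when $N=n$. By \eqref{eq:cap}, $\sum_j\nu_j\le Z\ell/M$. For a general $N$ we have $\REW'/Y=\frac2\ell\sum_{j\le N}2^{j-N}\nu_j$. The claim follows from \eqref{eq:stop}.
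\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lowerone}]
Start with the funding game of Lemma~\ref{lem:fund}, and note that $L=O(T^{\gamma/10})$.

For adversarial rewards, give no reward during the funding game and continue as in Lemma~\ref{lem:spend}. Then $\Ex[\REW/Y]=O(1/(nL))$, and \eqref{eq:avg} gives $\alpha=O(1/(L\log T))$.

For constant rewards, add one action with reward $1$ in all rounds. Its cost for constraint $1$ is $0$ up to round $T_1$ and $M/T$ afterwards. Moving the mass of $\safe$ in $x^\circ$ to this action shows that $\OPT\ge Y=T/2$. By \eqref{eq:cap}, $\REW\le T_1+ZT/M$. Thus
\[
\Ex[\REW/Y]\le2T_1/T+2\,\Ex[Z/M]=O(1/L),
\]
and \eqref{eq:avg} gives $\alpha=O(1/L)$.
\end{proof}

\subsection{Two signed constraints}

\begin{proof}[Proof of Theorem~\ref{th:lowertwo}]
\emph{Reduction to $\rho=0$.}
Given costs $g$ with a safe action, run the algorithm on the costs $g/2-\rho$. They lie in $[-1,1]$ and have Slater parameter at least $\rho$. The benchmark does not decrease, and a violation of $E$ for the new costs means at most $2(E+\rho T)$ for the original ones. We obtain an $(\alpha,2(E+\rho T))$-competitive algorithm for $\rho=0$. It therefore suffices to prove $\alpha=O(E\log^3T/T)$ when $\rho=0$.

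\emph{The instance.}
In this proof, let
\[
d=\lceil2\log T\rceil,\qquad n=d^2,\qquad \beta=e^{-2},\qquad \pi=\frac{\beta}{8d^3},\qquad \ell_j=\lceil e^{j/(2d)}\rceil .
\]
The actions are $\safe$, an action $a^\star$ with reward $1$, and exchange actions $1,\dots,n$.

Let $X_1=0,X_2,\dots,X_{n+1}$ be a symmetric random walk with steps $\pm1/d$, frozen when it reaches $\pm2$. By Kolmogorov's maximal inequality, it is never frozen with probability at least $3/4$. In stage $j$, we assign to one unit of each resource the \emph{value}
\[
p_j^{(1)}=e^{-X_j},\qquad p_j^{(2)}=e^{X_j}.
\]
Let $i_1=1$, and let $i_{j+1}$ be the resource whose value rises between stages $j$ and $j+1$. If neither rises, let $i_{j+1}=i_j$.

In round $1$, every action has cost $-1$ for constraint $1$. Then come stages $1,\dots,n$, of lengths $\ell_1,\dots,\ell_n$, truncated at time $T$. They cover the horizon, because $\ell_n\ge e^{d/2}\ge T$. In stage $j$, writing $i=i_j$ and $i'=3-i_j$:
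\begin{itemize}
\item action $a^\star$ has cost $\pi/p_j^{(i)}$ for constraint $i$;
\item action $j$ has cost $\beta/p_j^{(i)}$ for constraint $i$, and cost $-\beta/p_j^{(i')}$ for constraint $i'$.
\end{itemize}
So $a^\star$ uses up value $\pi$, and action $j$ moves value $\beta$ from one resource to the other. All costs lie in $[-1,1]$, since $p_j^{(1)},p_j^{(2)}\ge e^{-2}$. The costs up to the end of stage $j$ depend only on $X_1,\dots,X_j$.

\emph{The benchmark.}
Suppose that the walk is never frozen, and let $\omega_j=\frac\beta{2n}e^{j/(2d)}$. Define a strategy $x$ as follows. It puts mass $1/2$ on $a^\star$. For each $j$ with $i_{j+1}\ne i_j$, it puts mass
\[
\frac{e^{-1/(2d)}\omega_j}{\beta\ell_j}\le\frac1{2n}
\]
on action $j$. The remaining mass is on $\safe$.

The \emph{holding} of $x$ in a resource is minus its cumulative cost. We claim that both holdings are always non-negative, and that the holding in $i_j$ has value at least $\omega_j$ when stage $j$ starts. This is true after round $1$, since $\omega_1\le1$.

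During stage $j$, the holding in $i_j$ does not increase and the other holding does not decrease. The mass on $a^\star$ uses up value at most
\[
\frac{\pi\ell_j}2\le\pi e^{j/(2d)}=\frac{\omega_j}{4d}\le\big(1-e^{-1/(2d)}\big)\omega_j .
\]
At least $e^{-1/(2d)}\omega_j$ is left over. If $i_{j+1}\neq i_j$, the mass on action $j$ moves exactly this much to the other resource over the full stage. In either case the holdings stay non-negative, and at the end of the stage the holding in $i_{j+1}$ has value at least $e^{-1/(2d)}\omega_j$. That value is then multiplied by $e^{1/d}$, which makes it at least $\omega_{j+1}$. This proves the claim. Hence $x\in\cX(0)$ and $\OPT\ge T/2$.

\emph{The learner.}
After any round $t\ge1$, with $j$ the current stage, consider
\[
H=\sum_{i=1}^2p_j^{(i)}\big(2E-V_t^{(i)}\big)+\pi\sum_{\tau=2}^tf_\tau(a_\tau).
\]
By \eqref{eq:cap}, all its terms are non-negative. When stage $1$ starts, $H=4E+1\le5E$. No action changes $H$ during a stage.

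Between two stages, given the past, each of the two values is multiplied in expectation by at most $\cosh(1/d)\le e^{1/(2d^2)}$. There are at most $n=d^2$ such changes. So the final value of $H$ has expectation at most $5\sqrt e\,E\le9E$, and
\[
\Ex[\REW]\le1+9E/\pi=O(E\log^3T).
\]

With probability at least $\frac34\cdot\frac23=\frac12$, the walk is never frozen and the event of Definition~\ref{def:comp} holds. Therefore $\Ex[\REW]\ge\frac12(\alpha T/2-E)$, and so $\alpha=O(E\log^3T/T)$.
\end{proof}

\subsection{Best-of-both-worlds guarantees}

For part (a) we use the guarantee of \cite{BCCF24} for i.i.d.\ costs and adversarial rewards. For $m=1$, with probability at least $1-\delta$, their algorithm has regret at most $4\sqrt{KT\log(2K/\delta)}$ with respect to $\OPT_{\mathsf S}$, and $V_t\le53\sqrt{Kt\log(28KT^2/\delta)}$ for all $t$.

\begin{proof}[Proof of Theorem~\ref{th:bobw}(a)]
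Let $\delta=1/9$. Before the first round, draw independent Bernoulli variables $\xi_1,\dots,\xi_T$ with mean $\epsilon$. Run the algorithm of Theorem~\ref{th:main} on the sequence $(\xi_tf_t,\xi_tg_t)$, and play its action when $\xi_t=1$. When $\xi_t=0$, its feedback is zero whatever it chooses.

In the rounds with $\xi_t=0$, follow the algorithm of \cite{BCCF24}, run on those rounds only. Replace it by $\safe$ for good if it exceeds its violation bound or its estimated feasible set becomes empty. The violations of the two components add up to $\widetilde O(\sqrt{KT})$.

By Hoeffding's inequality, with probability at least $1-\delta$, for all $a$ and $t$,
\[
\sum_{\tau\le t}(\xi_\tau-\epsilon)g_\tau(a)\le B
\qquad\text{and}\qquad
\Big|\sum_{\tau\le T}(\xi_\tau-\epsilon)f_\tau(a)\Big|\le B .
\]
On this event, every $x\in\cX(0)$ is feasible with slack $B$ for the sequence $(\xi_tg_t)$. By Theorem~\ref{th:main} with $\Lambda=4$, the first component earns at least $(\epsilon\,\OPT-B)/(16\log T)-JB$. If the costs are i.i.d., the second component earns at least $(1-\epsilon)\OPT_{\mathsf S}-B-4\sqrt{KT\log(2K/\delta)}$. Rewards are non-negative, and the total failure probability is at most $3\delta=1/3$.
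\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bobw}(b)]
Let $T$ be large, and take $\ell$, $n$ and $y$ as in the proof of Theorem~\ref{th:lowerone}. Let $T_1=\lfloor T/2\rfloor$, $\theta=\ell/T_1\le1$ and $v=T^{-3\gamma/4}$. In the first $T_1$ rounds, action $1$ has cost $-\theta$, and action $2$ has cost $\theta$ and reward $v$. With mass $1/2$ on action $1$, this is a funding game with $M=\ell/2$.

In the first continuation, the costs stay the same and all rewards become zero. The costs are then i.i.d., and $\OPT_{\mathsf S}=vT_1/2$. Let $\nu$ count the plays of action $2$ up to round $T_1$. By consistency, the event
\[
G=\big\{\nu\ge(1-\epsilon)T_1/2-E/v\big\}
\]
has probability at least $2/3$. It is determined by the first $T_1$ rounds. On $G$,
\[
\frac ZM\le\frac{2E+\theta(T_1-2\nu)}{\ell/2}\le\frac{4E}\ell+2\epsilon+\frac{4E}{vT_1}=2\epsilon+O(T^{-\gamma/4}).
\]

The second continuation is the one of Lemma~\ref{lem:spend}. There, $G$ and the event of Definition~\ref{def:comp} hold together with probability at least $1/3$. The reward collected up to round $T_1$ is at most $vT$, and $vT/y\le2T^{-\gamma/4}$. Therefore
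\[
\frac13\Big(\alpha-\frac Ey\Big)\le\Ex\Big[\mathbf 1_G\,\frac{\REW}Y\Big]\le2T^{-\gamma/4}+\frac4n\Big(2\epsilon+O(T^{-\gamma/4})\Big).
\]
Since $E/y\le2T^{-\gamma/2}$ and $n=\Theta(\log T)$, this proves the claim.
\end{proof}

\end{document}
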